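\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gb}{\overline{\mathcal{G}}}
\newcommand{\Gh}{\widehat{\mathcal{G}}}
\newcommand{\mg}{\mathfrak{m}}
\newcommand{\Fc}{\mathcal{F}_{\mu,L}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Dichotomy for First-order Heuristics in Approximate Bi-level Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate bi-level optimization (ABLO) is often run with a \textit{first-order heuristic}, which replaces the gradient through the inner loop by a fixed linear combination of inner gradients. Examples are the first-order method (FOM) for meta-learning, Reptile and federated averaging. These heuristics are known to be biased, but whether they converge to anything is understood only in special cases. We classify the whole family. To each heuristic and each range of task curvatures we attach one number, the \textit{margin}, given by a small semidefinite program. If it is positive, the heuristic converges on every task distribution. If it is zero, fixed points can still be approximated in polynomial time. If it is negative, then for every nondegenerate heuristic two tasks suffice to reproduce any smooth dynamical system on a ball exactly. Finding a fixed point to constant accuracy in dimension $d$ is then PPAD-hard and takes $2^{\Omega(d)}$ queries for any algorithm. We obtain the threshold in closed form for FOM and Reptile: with inner step size $1/L$, FOM is intractable even on $L$-smooth strongly convex tasks of any condition number above one. Finally, for nonconvex tasks with bounded gradients, we determine the best efficiently attainable accuracy up to an absolute constant.
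\end{abstract}

\section{Introduction}

In approximate bi-level optimization (ABLO), the outer objective is evaluated after $r$ steps of an inner optimizer. A central example is model-agnostic meta-learning \citep{maml}, where the outer variable is the starting point of the inner gradient descent (GD). Differentiating through the inner loop needs second derivatives, and the inner states must be stored or recomputed.

First-order heuristics avoid this cost. The \textit{first-order method} (FOM) returns the gradient at the last inner iterate \citep{maml}. Reptile returns the average of the inner gradients \citep{reptile}. With clients in place of tasks, the Reptile update is federated averaging \citep{fedavg}.

The bias of these updates is well documented \citep{fallah,fedsplit}. \citet{ufom} proved that FOM can stay arbitrarily far from stationarity of the ABLO objective, and removed the bias by computing the exact gradient at random iterations. In their counterexample FOM still converges, although to the wrong point. This agrees with a common interpretation, by which a first-order heuristic minimizes some surrogate objective. The interpretation is correct for quadratic tasks \citep{ck} and to leading order in the inner step size \citep{reptile}, but \citet{cr} showed that the update need not be a gradient field. The basic questions therefore remain. When does a first-order heuristic converge at all? When it does not, can a better outer optimizer find its fixed points?

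We answer both questions for heuristics which combine inner gradients with fixed coefficients. The answer depends on the sign of a single number, the \textit{margin} $\mg$:

1. If $\mg>0$, the heuristic converges to a unique fixed point, however different the tasks are. If $\mg=0$, its fixed points can be approximated in polynomial time (Th.~\ref{th:conv}).

2. If $\mg<0$ and the heuristic is nondegenerate, then \textbf{two tasks suffice to reproduce any smooth dynamical system on a ball exactly}, inside a subspace which attracts all trajectories (Th.~\ref{th:univ}). In particular, no surrogate objective exists in general.

3. In the same case, \textbf{every algorithm needs $2^{\Omega(d)}$ queries to find a fixed point to constant accuracy}, and the problem is PPAD-hard (Th.~\ref{th:hard}). On the same tasks, exact gradients reach an approximate stationary point of the ABLO objective in a number of steps independent of $d$.

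4. The sign of $\mg$ is explicit (Prop.~\ref{prop:explicit}). For FOM it changes when a sum of angles passes $\pi/2$, which already happens on strongly convex tasks. For Reptile it changes exactly at convexity.

5. For nonconvex tasks with gradients bounded by $L_1$, Hessians bounded by $L_2$ and total inner step size $\tau\le 1/(2L_2)$, \textbf{the best efficiently attainable fixed-point accuracy of FOM and Reptile is $\Theta(L_1(\tau L_2)^2)$} (Th.~\ref{th:floor}).

Section~\ref{sec:ex} works out concrete cases. Appendix~\ref{sec:related} discusses earlier work and the origin of the tools we use, and Appendix~\ref{sec:proofs} contains all proofs.

\section{Preliminaries}

We recall the ABLO objective and define the family of heuristics. Norms are Euclidean for vectors, and operator norms for matrices and higher derivatives.

\subsection{Approximate Bi-level Optimization}

A \textit{task} is a loss $f:\R^d\to\R$ drawn from a distribution $p(f)$. For $L>0$ and $\mu<L$, let $\Fc$ be the class of twice continuously differentiable tasks with $\mu I\preceq\nabla^2 f\preceq LI$. We allow $\mu\le0$. Given inner step sizes $\alpha_1,\dots,\alpha_r>0$ with sum $\tau$, the ABLO objective is
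\begin{equation}
\mathcal{M}^{(r)}(\theta)=\E_{p(f)}[f(\phi_r)],\qquad \phi_0=\theta,\quad \phi_j=\phi_{j-1}-\alpha_j\nabla f(\phi_{j-1}). \label{eq:ablo}
\end{equation}
This is the formulation of \citet{ufom} in the case where $\theta$ is the initialization and the inner and outer losses coincide. Their counterexample is of this form. Negative results for (\ref{eq:ablo}) carry over to the general formulation.

\subsection{First-order Heuristics}

A \textit{first-order heuristic} is given by real coefficients $a_{ji}$, $0\le i<j\le r$, and weights $w_0,\dots,w_r$. On a task $f$ it computes
\begin{equation}
\phi_j=\theta-\sum_{i<j}a_{ji}\nabla f(\phi_i)\quad(0\le j\le r),\qquad \G(\theta,f)=\sum_{j=0}^r w_j\nabla f(\phi_j). \label{eq:heur}
\end{equation}
Inner GD corresponds to $a_{ji}=\alpha_{i+1}$. With this choice, FOM is $\G=\nabla f(\phi_r)$ and Reptile is $\G=(\theta-\phi_r)/\tau$. The family also contains inner loops with momentum, GD on a proximal inner loss \citep{fedprox} and unnormalized sharpness-aware minimization \citep{usam}.

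The outer loop is stochastic gradient descent (SGD) with $\G$ in place of the gradient, see Algorithm~\ref{alg:sgd}. It follows the \textit{mean field} $\Gb(\theta)=\E_{p(f)}[\G(\theta,f)]$, and its small-step limit is the flow $\dot\theta=-\Gb(\theta)$. We call $\theta$ an \textit{$\epsilon$-fixed point} if $\|\Gb(\theta)\|\le\epsilon$, and a \textit{fixed point} if $\Gb(\theta)=0$. Reaching such a point is a weak requirement, since it ignores the bias completely.

\begin{algorithm}[t]
\caption{Outer SGD with a first-order heuristic.}
\label{alg:sgd}
\begin{algorithmic}
\STATE {\bfseries Input:} $\theta_0\in\R^d$, outer step sizes $\gamma_k>0$.
\FOR{$k=1,2,\dots$}
\STATE Draw $f\sim p(f)$ and compute $\G(\theta_{k-1},f)$ by (\ref{eq:heur});
\STATE Set $\theta_k:=\theta_{k-1}-\gamma_k\G(\theta_{k-1},f)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Margin of a First-order Heuristic} \label{sec:margin}

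Call a tuple $H=(H_0,\dots,H_r)$ of symmetric matrices of equal size \textit{admissible} if all their eigenvalues lie in $[\mu,L]$. The \textit{linear model} of (\ref{eq:heur}), with inputs $\zeta_0,\dots,\zeta_r$, is
\begin{equation}
v_j=\theta-\sum_{i<j}a_{ji}g_i,\qquad g_j=H_jv_j+\zeta_j. \label{eq:lin}
\end{equation}
Its output has the form $\sum_j w_jg_j=J(H)\theta+\sum_jK_j(H)\zeta_j$ for matrices $J(H),K_j(H)$. When all inputs vanish we write $v_j=Q_j(H)\theta$. By induction on $j$, there is $\Lambda\ge1$, depending only on the heuristic, $\mu$ and $L$, such that for admissible $H$
\begin{equation}
\max\Bigl(\max_j\|v_j\|,\ \Bigl\|\sum_j w_jg_j\Bigr\|\Bigr)\le\Lambda\Bigl(\|\theta\|+\max_j\|\zeta_j\|\Bigr). \label{eq:Lam}
\end{equation}
We define the \textit{margin} by an infimum over all dimensions:
\begin{equation}
\mg=\inf\{\ip{\theta}{J(H)\theta}:\ \|\theta\|=1,\ H\text{ admissible}\}. \label{eq:margin}
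\end{equation}

\begin{proposition} \label{prop:margin}
1) For $f\in\Fc$, the maps $\theta\mapsto\phi_j$ and $\theta\mapsto\G(\theta,f)$ are $\Lambda$-Lipschitz, and
\[
\ip{\G(\theta,f)-\G(\theta',f)}{\theta-\theta'}\ge\mg\|\theta-\theta'\|^2 .
\]
2) $\mg$ is the minimum of $\sum_jw_j\ip{\theta}{g_j}$ subject to $\|\theta\|=1$ and $\ip{g_j-\mu v_j}{g_j-Lv_j}\le0$ for all $j$, where $v_j=\theta-\sum_{i<j}a_{ji}g_i$. This is a semidefinite program in the Gram matrix of $\theta,g_0,\dots,g_r$, and (\ref{eq:margin}) is attained in dimension $r+2$.
\end{proposition}

For the two standard heuristics the sign of $\mg$ has a closed form.

\begin{proposition} \label{prop:explicit}
Let $r\ge1$ and $0<\alpha_j\le1/L$ for all $j$.

1) For FOM, $\mg<0$ if $\mu\le0$. If $\mu>0$, then $\mg$ has the sign of $\pi/2-\mathcal{A}$, where
\begin{equation}
\mathcal{A}=\arcsin\frac{L-\mu}{L+\mu}+\sum_{j=1}^r\arcsin\frac{\alpha_j(L-\mu)}{2-\alpha_j(L+\mu)}. \label{eq:angle}
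\end{equation}

2) For Reptile, $\mg=\bigl(1-\prod_{j=1}^r(1-\alpha_j\mu)\bigr)/\tau$, which has the sign of $\mu$.
\end{proposition}

\section{Theoretical Results} \label{sec:theory}

After stating the assumptions, we show that the margin separates convergence from arbitrary dynamics. We then show that it also separates polynomial from exponential complexity. The last subsection finds the accuracy at which hardness begins for nonconvex tasks.

\subsection{Assumptions}

\begin{assumption} \label{as:tasks}
All tasks lie in $\Fc$, and $\E_{p(f)}\|\nabla f(0)\|^2<\infty$.
\end{assumption}

The second assumption concerns the heuristic and is used only in Theorems~\ref{th:univ} and~\ref{th:hard} and their consequences. On the task $\frac\lambda2\|\phi-c\|^2$ we have $\phi_j-c=q_j(\lambda)(\theta-c)$ and $\G=\bar q(\lambda)(\theta-c)$, where
\[
q_j(\lambda)=1-\lambda\sum_{i<j}a_{ji}q_i(\lambda),\qquad \bar q(\lambda)=\lambda\sum_jw_jq_j(\lambda).
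\]
Final points of zero weight do not affect $\G$, so we discard them and assume $w_r\ne0$.

\begin{assumption}[Nondegeneracy] \label{as:nondeg}
We have $r\ge1$, the polynomials $q_0,\dots,q_r$ are distinct, and $\bar q(\lambda)>0$ for some positive $\lambda\in(\mu,L)$.
\end{assumption}

The first condition excludes plain SGD on the mean loss. The second says that no point is queried twice on a generic quadratic, and holds whenever all $a_{j,j-1}\neq0$. The third says that the update moves towards the minimizer of at least one quadratic in the class. For $\alpha_j\le1/L$, the assumption holds for FOM with at least one inner step and for Reptile with at least two.

\subsection{Convergence and Universality}

\begin{theorem}[Convergence] \label{th:conv}
Let Assumption~\ref{as:tasks} hold.

1) If $\mg>0$, there is a unique fixed point $\theta^*$. Whenever $\gamma_k\le\mg/(2\Lambda^2)$, Algorithm~\ref{alg:sgd} satisfies
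\[
\E\|\theta_k-\theta^*\|^2\le(1-\gamma_k\mg)\,\E\|\theta_{k-1}-\theta^*\|^2+2\gamma_k^2\,\E_{p(f)}\|\G(\theta^*,f)\|^2 .
\]
In particular, $\E\|\theta_k-\theta^*\|^2\to0$ if $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.

2) If $\mg=0$ and a fixed point exists within distance $D$ of $\theta_0$, then an $\epsilon$-fixed point can be found with $O\bigl((1+\Lambda D/\epsilon)^2\log(2+\Lambda D/\epsilon)\bigr)$ evaluations of $\Gb$.
\end{theorem}

The proof is the standard one for monotone operators. It applies unchanged if each gradient in (\ref{eq:heur}) comes from a different loss in $\Fc$, as with minibatches or separate training and validation sets.

Our main result is the converse. Call $F:\R^n\to\R^n$ a \textit{$B$-target} if $F(x)=x-\Phi(x)$, where $\Phi$ is $C^\infty$, vanishes outside the unit ball, and has derivatives of orders $0$ to $3$ bounded by $B$. Every smooth vector field on the closed ball of radius $1/2$ extends to a $B$-target for some $B$.

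\begin{theorem}[Universality] \label{th:univ}
Let Assumption~\ref{as:nondeg} hold and $\mg<0$. There is an integer $2\le\ell\le r+3$, and for every $B>0$ there are constants $\eta,\nu,C>0$, with the following property. For every $n$ and every $B$-target $F$ on $\R^n$ there are two $C^\infty$ tasks $f_1,f_2\in\Fc$ on $\R^d$, $d=\ell n$, such that, when they are equally likely and $\theta=(x,y)\in\R^n\times\R^{d-n}$:

1) $\Gb(x,0)=(\eta F(x),0)$ for $\|x\|\le2$;

2) $\ip{(0,y)}{\Gb(\theta)}\ge\nu\|y\|^2$ for $\|\theta\|\le2$;

3) $\ip{\theta}{\Gb(\theta)}\ge\nu\|\theta\|^2$ for $\|\theta\|\ge2$;

4) each $f_i$ is quadratic outside the ball of radius $C$, $f_i\ge-C$, and $f_i(0)$, $\|\nabla f_i(0)\|$ and $\sup\|\nabla^3f_i\|$ are at most $C$.

For FOM and Reptile with $\alpha_j\le1/L$ one can take $\ell=3$ and $\ell=2$ respectively.
\end{theorem}

By 3), every trajectory of $\dot\theta=-\Gb(\theta)$ enters the ball of radius $2$ and stays there. By 2), it then approaches the subspace $y=0$ exponentially fast. By 1), the motion on that subspace is $\dot x=-\eta F(x)$. Since $F$ may have periodic orbits, there is in general no function which strictly decreases along all nonconstant trajectories.

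The two tasks are mirror images of each other. The idea is to place the inner iterates far apart, so that one task can have a separately chosen Hessian near each of them. A negative margin lets us choose these Hessians so that the averaged restoring force almost vanishes along $x$ and stays strong along $y$. A small perturbation of the task then dictates the motion along $x$.

\subsection{Hardness of Finding a Fixed Point}

One might hope to suppress cycling by momentum, averaging or extragradient steps in the outer loop. The next theorem rules out every such repair. A \textit{query} returns the values and the derivatives of all orders of both tasks at one point.

\begin{theorem}[Hardness] \label{th:hard}
Let Assumption~\ref{as:nondeg} hold and $\mg<0$. There are an absolute constant $B$ and a constant $\epsilon>0$, depending only on the heuristic, $\mu$ and $L$, such that the following holds for the pairs of tasks which Theorem~\ref{th:univ} builds from $B$-targets.

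1) A randomized algorithm which finds an $\epsilon$-fixed point of every such pair in dimension $d=\ell n$, with probability at least $1/2$, needs $2^{\Omega(d)}$ queries.

2) If the coefficients of the heuristic are rational, finding an $\epsilon$-fixed point is PPAD-hard. Here the tasks are given by programs which compute values and gradients to any requested number of bits in polynomial time.

3) In contrast, GD with exact gradients of (\ref{eq:ablo}), started at $0$, finds a point with $\|\nabla\mathcal{M}^{(r)}\|\le\epsilon'$ in $O(1/\epsilon'^2)$ iterations, with a constant independent of $d$.
\end{theorem}

By Theorem~\ref{th:univ}.3 and Brouwer's theorem, these instances have a fixed point in the ball of radius $2$. Searching a net of this ball takes $2^{O(d)}$ queries, so part 1) is tight up to the constant in the exponent.

\subsection{Optimal Accuracy for Nonconvex Tasks}

The accuracy $\epsilon$ in Theorem~\ref{th:hard} does not depend on $d$, but it depends on the heuristic and can be very small. We now find its correct order for FOM and Reptile under the boundedness conditions of \citet{ufom}.

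\begin{theorem}[Optimal accuracy] \label{th:floor}
Consider FOM with $r\ge1$ or Reptile with $r\ge2$ equal inner steps $\tau/r$, on twice continuously differentiable tasks with $\|\nabla f\|\le L_1$ and $\|\nabla^2f\|\le L_2$. Assume $\tau L_2\le1/2$ and that the mean loss $\bar f=\E_{p(f)}f$ has a finite gap $\Delta=\bar f(\theta_0)-\inf\bar f$. Put
\[
\epsilon_*=L_1(\tau L_2)^2 .
\]

1) Algorithm~\ref{alg:sgd} with a constant step size $\gamma$ satisfies
\[
\frac1k\sum_{i=0}^{k-1}\E\|\Gb(\theta_i)\|^2\le4\epsilon_*^2+\frac{2\Delta+\tau L_1^2}{\gamma k}+2\gamma L_1^2L_2 .
\]

2) There is an absolute constant $c_*>0$ such that finding a $c_*\epsilon_*$-fixed point with probability at least $1/2$, in dimension $d=2n+1$, needs $2^{\Omega(d)}$ queries. This holds for two equally likely $C^\infty$ tasks with $\theta_0=0$, $\Delta\le\tau L_1^2$ and $\|\nabla^3f\|=O(L_2/(\tau L_1))$. For fixed rational parameters the problem is also PPAD-hard.
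\end{theorem}

Thus plain SGD reaches accuracy $3\epsilon_*$ in polynomially many steps, independently of $d$, and no efficient algorithm improves on this by more than an absolute factor. The constants are uniform in $r$, $\tau$, $L_1$ and $L_2$.

\section{Examples} \label{sec:ex}

\subsection{Convex Tasks}

Let $\mu>0$ and $\kappa=L/\mu$. For one-step FOM, the condition $\mathcal{A}<\pi/2$ can be rewritten as
\[
(\sqrt\kappa-1)\Bigl(\sqrt{\tfrac{1-\alpha_1\mu}{1-\alpha_1L}}-1\Bigr)<2 .
\]
With $\alpha_1=1/(2L)$, FOM always converges if $\kappa\le35$ and is universal if $\kappa\ge36$. With $\alpha_1=1/L$, the second angle in (\ref{eq:angle}) equals $\pi/2$, so FOM is universal for every $\kappa>1$.

For any number of steps, the first angle in (\ref{eq:angle}) equals $\pi/2-2\arctan\kappa^{-1/2}$, and the $j$th term of the sum exceeds $\alpha_j(L-\mu)/2$. Hence FOM is universal as soon as
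\[
\tau\ge\frac{4\arctan\kappa^{-1/2}}{L-\mu},
\]
and this is the exact threshold in the limit of small steps. For large $\kappa$ it is about $4/(L\sqrt\kappa)$. Reptile converges on the same classes for every $\tau$, although the two heuristics have leading-order expansions of the same form \citep{reptile}.

\subsection{Nonconvex Tasks}

Let $\mu<0$ and $\sum_jw_j>0$. Then $\bar q(\lambda)$ has the sign of $\lambda$ near zero, so $\mg<0$. Therefore \textit{every} such heuristic with $r\ge1$ and distinct $q_j$ is universal, however small $|\mu|$ and the inner steps are. No choice of fixed coefficients turns it into a descent method for a surrogate objective.

\subsection{Cycles and Chaos}

Take $-F$ to be a rescaled Lorenz field on the ball of radius $1/2$. Theorem~\ref{th:univ} then places the Lorenz attractor in the flow of one-step FOM on two strongly convex tasks in $\R^9$. It does the same for federated averaging with two nonconvex clients and two local steps in $\R^6$. Sampling tasks at random does not restore convergence:

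\begin{corollary} \label{cor:sgd}
Let Assumption~\ref{as:nondeg} hold and $\mg<0$. There are two tasks in $\Fc$, a point $\theta_0$ and $c_0>0$ such that, whenever $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2\le c_0$, the following holds with probability at least $0.99$. The iterates of Algorithm~\ref{alg:sgd} stay bounded, satisfy $\|\Gb(\theta_k)\|\ge c_0$ for all $k$, and do not converge.
\end{corollary}

\section{Conclusion}

A nondegenerate first-order heuristic is either monotone on the whole task class or universal, and in the second case no algorithm finds its fixed points efficiently. This gives a further reason for the debiasing proposed by \citet{ufom}: it turns the mean field back into a gradient field. Our negative results are worst-case statements about constructed tasks. We do not treat heuristics which normalize gradients or keep per-task state between outer iterations.

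\newpage
\appendix
\noindent{\Large\textsc{Supplementary Materials}}

\section{Related work} \label{sec:related}

\textbf{Theory of first-order heuristics.} \citet{fallah} and \citet{ufom} measure FOM against the ABLO objective. The closest work on the mean field itself is by \citet{ck}, who find a surrogate objective for quadratic tasks, and by \citet{cr}. The latter extend this to some generalized linear models and show by example that federated averaging can follow a non-gradient field. Convergence of federated averaging to a fixed point on strongly convex tasks is known \citep{localfp}, so for Reptile only the negative side is new. \citet{moreau} view one-step FOM as inexact SGD on Moreau envelopes. Theorem~\ref{th:floor}.1 applies their idea to $r$ steps, and our contribution there is the matching lower bound.

\textbf{Universality and hardness.} \citet{smale} embedded arbitrary dynamics in an attracting invariant set of a competitive system, and \citet{andrade} proved an approximate universality result for learning in games. \citet{perf} showed that performative stability becomes PPAD-hard just beyond its contraction threshold. There the data may depend on $\theta$ through a freely chosen map, which can encode a fixed-point problem. In (\ref{eq:heur}) the only available map is the inner loop of the task itself. Lower bounds for stationary points of smooth bi-level objectives with a strongly convex inner problem, such as that of \citet{gu}, are polynomial and concern a different notion of solution.

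\textbf{Tools.} The angle bound behind (\ref{eq:angle}) is classical \citep{gustafson,srg}. The Gram matrix formulation follows \citet{pep}. Treating Jacobians at distinct stage points as independent is an idea from Runge--Kutta stability theory \citep{bb}. The pairing $\ip{y}{\Phi(x)}$ is the usual way to write a vector field as a partial gradient. Exponential lower bounds for Brouwer fixed points are due to \citet{hpv}, and to \citet{babichenko} for randomized algorithms. Lemma~\ref{lem:hard} is a smooth variant of the Euclidean construction of \citet{rubinstein} and uses his embedding of a graph by a code. We prove it in full because we need dimension-free bounds on three derivatives.

\section{Proofs} \label{sec:proofs}

Let $S(t)=e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ on $(0,1)$, extended by $0$ on the left and by $1$ on the right. It is $C^\infty$, strictly increasing on $[0,1]$, and $S(1/2)=1/2$. Let $\chi(t)=1-S((t-1)/3)$, so that $\chi=1$ for $t\le1$ and $\chi=0$ for $t\ge4$.

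\subsection{Propositions \ref{prop:margin} and \ref{prop:explicit}}

We use the following fact. As $A$ ranges over symmetric matrices with eigenvalues in $[a,b]$,
\begin{equation}
Av\ \text{ranges over the closed ball with center }\tfrac{a+b}2v\text{ and radius }\tfrac{b-a}2\|v\|. \label{eq:ball}
\end{equation}
It suffices to check this for $[a,b]=[-1,1]$. There $\|Av\|\le\|v\|$, and every vector of norm at most $\|v\|$ is the image of $v$ under a reflection or the identity, multiplied by a number in $[0,1]$.

\begin{proof}[Proposition \ref{prop:margin} proof]
Let $\phi_j,\phi_j'$ be the iterates from $\theta,\theta'$, and put $H_j=\int_0^1\nabla^2f(\phi_j'+t(\phi_j-\phi_j'))\,dt$. This tuple is admissible. The differences $\phi_j-\phi_j'$ and $\nabla f(\phi_j)-\nabla f(\phi_j')$ solve (\ref{eq:lin}) with initial vector $\theta-\theta'$ and zero inputs. Part 1 now follows from (\ref{eq:Lam}) and (\ref{eq:margin}).

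By (\ref{eq:ball}), $g_j=H_jv_j$ for some symmetric $H_j$ with eigenvalues in $[\mu,L]$ if and only if $\ip{g_j-\mu v_j}{g_j-Lv_j}\le0$. The objective and the constraints are linear in the Gram matrix of $r+2$ vectors, and the feasible Gram matrices form a compact set. This proves part 2.
\end{proof}

\begin{proof}[Proposition \ref{prop:explicit} proof]
For FOM, $J(H)=H_r(I-\alpha_rH_{r-1})\cdots(I-\alpha_1H_0)$. Let $\mu>0$. By (\ref{eq:ball}), a symmetric matrix with eigenvalues in $[a,b]$, $a>0$, turns a vector by at most $\arcsin\frac{b-a}{b+a}$. In the plane, every angle up to this bound is attained, in either direction. If $a=0<b$, every angle below $\pi/2$ is attained with a nonzero image. The bounds for the factors of $J(H)$ are the terms of (\ref{eq:angle}), and the factors can be chosen independently.

If $\mathcal{A}\le\pi/2$, then all $\alpha_j<1/L$, and the triangle inequality for angles gives $\mg\ge\mu\cos\mathcal{A}\prod_j(1-\alpha_jL)$. This is positive if $\mathcal{A}<\pi/2$. If $\mathcal{A}=\pi/2$, turning maximally in one direction of the plane gives $\mg=0$. If $\mathcal{A}>\pi/2$, we can turn by a total angle in $(\pi/2,\pi)$ with a nonzero image, so a negative value is attained in dimension $2$.

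If $\mu\le0$, restrict to $[\mu',L]$ with $\mu'>0$ small. As $\mu'\to0$, the first angle tends to $\pi/2$ and the others have positive limits. Hence $\mg<0$.

For Reptile, $\tau J(H)=I-(I-\alpha_rH_{r-1})\cdots(I-\alpha_1H_0)$. The product has norm at most $\prod_j(1-\alpha_j\mu)$, and equals this number in dimension $1$ when all $H_j=\mu$.
\end{proof}

\subsection{Theorem \ref{th:conv}}

\begin{proof}
Since $\nabla f(\phi_j)=H_j\phi_j+\nabla f(0)$ for an admissible $H$, (\ref{eq:Lam}) shows that $\G(\theta,f)$ has a finite second moment. By Proposition~\ref{prop:margin}, $\Gb$ is $\Lambda$-Lipschitz and satisfies the same inequality as $\G(\cdot,f)$.

Let $\mg>0$. The map $\theta\mapsto\theta-(\mg/\Lambda^2)\Gb(\theta)$ multiplies squared distances by at most $1-\mg^2/\Lambda^2$, so $\theta^*$ exists and is unique. With $\sigma_*^2=\E\|\G(\theta^*,f)\|^2$ we have $\E\|\G(\theta,f)\|^2\le2\Lambda^2\|\theta-\theta^*\|^2+2\sigma_*^2$. Hence $e_k=\E\|\theta_k-\theta^*\|^2$ satisfies
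\[
e_k\le(1-2\gamma_k\mg+2\gamma_k^2\Lambda^2)e_{k-1}+2\gamma_k^2\sigma_*^2 ,
\]
which gives the stated bound. If $\gamma_k\to0$, then for any $\delta>0$ and all large $k$ we get $e_k-\delta\le(1-\gamma_k\mg)(e_{k-1}-\delta)$. Together with $\sum_k\gamma_k=\infty$ this gives $\limsup_ke_k\le\delta$.

Let $\mg=0$, let $\theta^*$ be a fixed point within distance $D$ of $\theta_0$, and put $\beta=\epsilon/(2D)$. The field $\Gb(\theta)+\beta(\theta-\theta_0)$ is $\beta$-strongly monotone and $(\Lambda+\beta)$-Lipschitz, so it has a zero $\theta_\beta$. Monotonicity of $\Gb$ gives $\ip{\theta_\beta-\theta_0}{\theta_\beta-\theta^*}\le0$. Thus $\|\theta_\beta-\theta_0\|\le D$ and $\|\Gb(\theta_\beta)\|\le\epsilon/2$. The contraction above, applied to the new field, comes within $\epsilon/(2\Lambda)$ of $\theta_\beta$ in the stated number of steps.
\end{proof}

\subsection{Theorem \ref{th:univ}}

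The first lemma deforms the linear model until it loses its restoring force in exactly one direction. The end of the deformation will be used near the origin, and the rest of it will exclude distant fixed points.

\begin{lemma} \label{lem:path}
Let Assumption~\ref{as:nondeg} hold, and let (\ref{eq:margin}) take a negative value in dimension $\ell-1$. There are $\sigma>0$, a positive $\lambda$ for which the numbers $q_j(\lambda)$ are distinct, and a $C^\infty$ path $H(t)$, $t\in[0,1]$, of tuples of symmetric $\ell\times\ell$ matrices with eigenvalues in $[\mu+\sigma,L-\sigma]$, such that, with $J(t)=J(H(t))$ and the standard basis $e_1,\dots,e_\ell$:

(a) $H_j(0)=\lambda I$ for all $j$;

(b) $J_{11}(t)>0$ for $t<1$, and $J_{11}(1)=0$;

(c) $\ip{y}{J(t)y}\ge\sigma\|y\|^2$ for all $y\perp e_1$ and all $t$;

(d) $\ip{e_1}{K_0(H(1))e_\ell}\ne0$.
\end{lemma}

\begin{proof}
Distinct polynomials agree at finitely many points. So we can choose a positive $\lambda\in(\mu,L)$ with $\bar q(\lambda)>0$ and distinct $q_j(\lambda)$.

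\textit{A path in dimension $\ell-1$.} Take a tuple $H^*$ for which the quadratic form of $J(H^*)$ has a negative value. By continuity we may assume that its eigenvalues lie in $(\mu,L)$. Write each $H_j^*-\lambda I$ as a sum of rank-one terms by the spectral theorem. Starting from $(\lambda I,\dots,\lambda I)$, switch these terms on linearly, one at a time. All eigenvalues stay in $(\mu,L)$.

Replacing $H_j$ by $H_j+E$ has the same effect in (\ref{eq:lin}) as the input $\zeta_j=Ev_j$, and $v_j$ does not depend on $H_j$. So $J$ changes by exactly $K_jEQ_j$. On each linear piece of the path, $J$ therefore differs from its value at the start of the piece by a matrix of rank at most one.

The symmetric part of $J$ starts at $\bar q(\lambda)I\succ0$. Stop the path the first time it becomes singular. It is then positive semidefinite. At the start of the last piece it was positive definite, and since then $J$ has not changed on a subspace of codimension at most one. Hence the kernel is one-dimensional. Rotate coordinates so that the kernel is spanned by $e_1$, and traverse each piece using $S$ to make the path $C^\infty$. Now (a) and (b) hold, and the form is positive definite on $e_1^\perp$ for every $t\in[0,1]$.

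\textit{One more coordinate.} Consider (\ref{eq:lin}) with scalars $H_j=\lambda_j$. The coefficient of $\zeta_0$ in $v_r$ is
\[
\omega=\sum_{0=j_0<j_1<\dots<j_l=r}(-1)^l\prod_{i=1}^{l}a_{j_ij_{i-1}}\prod_{i=1}^{l-1}\lambda_{j_i}.
\]
Different chains give different monomials. For each $j\ge1$ some $a_{ji}$ is nonzero, since otherwise $q_j=q_0$. Following nonzero coefficients down from $r$ yields a chain with a nonzero term, so $\omega$ is a nonzero polynomial. Choose $\lambda_0,\dots,\lambda_r\in(\mu,L)$ with $\omega\ne0$, so close to $\lambda$ that the scalar $J$ is positive along $\lambda+t(\lambda_j-\lambda)$, $t\in[0,1]$. Append these scalars to $H_j(t)$ as the $\ell$th diagonal entry.

\textit{Coupling.} Add $t\beta(e_1e_\ell^\top+e_\ell e_1^\top)$ to $H_r(t)$, with $\beta>0$ small. No $v_j$ depends on $H_r$, so $Q_r$ stays block diagonal and $J(t)$ changes by $t\beta w_r(e_1e_\ell^\top+e_\ell e_1^\top)Q_r$. The $(1,1)$ entry of this change is zero, so (b) is preserved. By compactness, (c) and the eigenvalue bounds hold for some $\sigma>0$ if $\beta$ is small.

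Finally, let $t=1$, $\theta=0$, $\zeta_0=e_\ell$, and let the other inputs vanish. Then $g_0,\dots,g_{r-1}$ are multiples of $e_\ell$ and $v_r=\omega e_\ell$. The first coordinate of the output is $w_r\beta\omega\ne0$, which is (d).
\end{proof}

\begin{proof}[Theorem \ref{th:univ} proof]
Apply Lemma~\ref{lem:path}. The claimed values of $\ell$ follow from Proposition~\ref{prop:margin} and the proof of Proposition~\ref{prop:explicit}. View $\R^d$ as $\ell$ blocks of size $n$, and let an $\ell\times\ell$ matrix $A$ act as $A\otimes I_n$. The first block is $x$, the other blocks form $y$, and $y_\ell$ is the last block. Let $R(x,y)=(x,-y)$ and $F(x)=x-\Phi(x)$. Constants hidden in $O(\cdot)$ depend only on $\Lambda$, $B$ and the path $H(t)$.

\textit{Step 1: the term which carries the target.} For $t_0<1$ close to $1$, put
\[
\eta=J_{11}(t_0),\qquad \delta=-\frac{\eta}{\ip{e_1}{K_0(H(t_0))e_\ell}},\qquad u(\theta)=\delta\,\chi(\|\theta\|^2)\ip{y_\ell}{\Phi(x)} .
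\]
The function $u$ vanishes for $\|\theta\|\ge2$ and satisfies $u\circ R=-u$. Its derivatives of orders up to $3$ are $O(|\delta|)$, and $\|\nabla_xu\|=O(|\delta|\|y\|)$. The only nonzero block of $\nabla u(x,0)$ is the last one, which equals $\delta\Phi(x)$. By (b) and (d), $\delta\to0$ as $t_0\to1$. Fix $t_0$, depending on $\Phi$ only through $B$, so that
\begin{equation}
\|\nabla u\|\le1,\qquad\|\nabla^2u\|\le\sigma/2,\qquad\Lambda\|\nabla_xu\|\le\sigma\|y\|/2 . \label{eq:u}
\end{equation}
Let $\nu=\frac12\min\bigl(\sigma,\min_{t\le t_0}J_{11}(t)\bigr)>0$.

\textit{Step 2: slowly varying Hessians.} For a small $\xi\in(0,1)$, let $\rho_1=3\Lambda$, $\rho_2=\rho_1e^{1/\xi}$ and
\[
T(v)=t_0\Bigl(1-S\bigl(\xi\log(\|v\|/\rho_1)\bigr)\Bigr),\qquad\psi_j(v)=\tfrac12\ip{v}{(H_j(T(v))-\lambda I)v}.
\]
Thus $T=t_0$ for $\|v\|\le\rho_1$, and $T=0$, $\psi_j=0$ for $\|v\|\ge\rho_2$. Since $\|\nabla^iT(v)\|=O(\xi\|v\|^{-i})$ for $i=1,2,3$, the product rule gives
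\begin{equation}
\lambda v+\nabla\psi_j(v)=H_j(T(v))v+O(\xi\|v\|),\qquad\lambda I+\nabla^2\psi_j(v)=H_j(T(v))+O(\xi), \label{eq:psi}
\end{equation}
and $\|\nabla^3\psi_j\|=O(1)$. Also $|T(v)-T(\theta)|=O(\xi|\log(\|v\|/\|\theta\|)|)$, and $z|\log z|$ is bounded on $(0,\Lambda]$. Therefore
\begin{equation}
\lambda v+\nabla\psi_j(v)=H_j(T(\theta))v+O(\xi\|\theta\|)\qquad\text{whenever }\|v\|\le\Lambda\|\theta\|. \label{eq:freeze}
\end{equation}
Fix $\xi$ so that the Hessian error in (\ref{eq:psi}) is at most $\sigma/2$ and the error in (\ref{eq:freeze}) is at most $\nu\|\theta\|/\Lambda$. Let $Z=O(\rho_2)$ be an upper bound on $1+\max_j\sup\|\nabla\psi_j\|$, and put $\rho_3=\max(\rho_2,\Lambda Z/\nu)$.

\textit{Step 3: the tasks.} Let $c$ be a multiple of the last coordinate vector of $\R^d$, so that $Rc=-c$. Put $p_j=(1-q_j(\lambda))c$. These are the iterates (\ref{eq:heur}) from $\theta=0$ on the task $\frac\lambda2\|\phi-c\|^2$, and $p_0=0$. Since the $q_j(\lambda)$ are distinct, we can fix $\|c\|$ so that $\|p_i-p_j\|>2\Lambda\rho_3$ for $i\ne j$. Define
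\begin{equation}
f_0(\phi)=\frac\lambda2\|\phi-c\|^2+\sum_{j=0}^r\psi_j(\phi-p_j),\qquad f_1=f_0+u,\qquad f_2=f_1\circ R . \label{eq:tasks}
\end{equation}
Call the ball of radius $\rho_2$ around $p_j$ the $j$th \textit{cell}. The cells are disjoint, and $u$ is supported in cell $0$. By (\ref{eq:u}) and (\ref{eq:psi}), $f_0,f_1,f_2\in\Fc$. No constant chosen so far depends on $n$ or on the particular $B$-target, and $\lambda>0$. This gives 4).

Let $\phi_j$ be the iterates from $\theta$ on $f_1$. Put $v_j=\phi_j-p_j$ and $g_j=\nabla f_1(\phi_j)-\lambda(p_j-c)$. Subtracting the recursion for $p_j$ gives
\[
v_j=\theta-\sum_{i<j}a_{ji}g_i,\qquad\G(\theta,f_1)=\Gh(\theta)-\bar q(\lambda)c,\qquad\text{where }\Gh(\theta)=\sum_jw_jg_j .
\]
Since $\G(\theta,f_2)=R\,\G(R\theta,f_1)$ and $Rc=-c$, the constant terms cancel:
\begin{equation}
\Gb(\theta)=\tfrac12\bigl(\Gh(\theta)+R\,\Gh(R\theta)\bigr). \label{eq:sym}
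\end{equation}

\textit{Step 4: the region $\|\theta\|\le2$.} Consider (\ref{eq:lin}) with $H(t_0)$, $\zeta_0=\nabla u(\theta)$ and no other inputs. By (\ref{eq:Lam}) and (\ref{eq:u}), its states have norm at most $3\Lambda=\rho_1$, where $T=t_0$. By induction on $j$, its solution coincides with the vectors $v_j,g_j$ of Step 3. Hence $\Gh(\theta)=J\theta+K\nabla u(\theta)$ with $J=J(t_0)$ and $K=K_0(H(t_0))$.

From $u\circ R=-u$ we get $\nabla u(R\theta)=-R\nabla u(\theta)$, so
\[
\Gb(\theta)=\tfrac12(J+RJR)\theta+\tfrac12(K-RKR)\nabla u(\theta)=\bigl(\eta x+K_{xy}\nabla_yu,\ \ J_{yy}y+K_{yx}\nabla_xu\bigr),
\]
where subscripts denote blocks. At $y=0$ this equals $(\eta x-\eta\Phi(x),0)$ by the choice of $\delta$, which is 1). By (c), (\ref{eq:u}) and $\|K\|\le\Lambda$, the inner product of the second component with $y$ is at least $\sigma\|y\|^2/2\ge\nu\|y\|^2$, which is 2).

\textit{Step 5: the region $\|\theta\|\ge2$.} We claim that
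\begin{equation}
\|\Gh(\theta)-J(T(\theta))\theta\|\le\nu\|\theta\|. \label{eq:outer}
\end{equation}
Suppose first that $\|\theta\|\le\rho_3$. The iterates from $0$ on $f_0$ are the points $p_j$. By Proposition~\ref{prop:margin}, the $j$th iterate from $\theta$ on $f_0$ is within $\Lambda\|\theta\|$ of $p_j$, so it meets no cell other than the $j$th. Hence $\nabla u$ vanishes at all these iterates, and they are also the iterates on $f_1$. Thus $g_j=\lambda v_j+\nabla\psi_j(v_j)$ with $\|v_j\|\le\Lambda\|\theta\|$. By (\ref{eq:freeze}), these vectors solve (\ref{eq:lin}) with $H(T(\theta))$ and inputs of norm at most $\nu\|\theta\|/\Lambda$. Linearity and (\ref{eq:Lam}) give (\ref{eq:outer}).

If $\|\theta\|\ge\rho_3$, then $T(\theta)=0$, and $g_j=\lambda v_j+\zeta_j$ with $\|\zeta_j\|\le Z\le\nu\|\theta\|/\Lambda$ wherever the iterates lie. So (\ref{eq:outer}) holds again.

Now apply (\ref{eq:outer}) at $\theta$ and at $R\theta$, with $J=J(T(\theta))=J(T(R\theta))$. By (\ref{eq:sym}), (c) and the definition of $\nu$,
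\[
\ip{\theta}{\Gb(\theta)}\ge J_{11}\|x\|^2+\ip{y}{J_{yy}y}-\nu\|\theta\|^2\ge\nu\|\theta\|^2 ,
\]
which is 3).
\end{proof}

We record a consequence. If $\|\Gb(\theta)\|<2\nu$, then $\|\theta\|<2$ by 3), and $\|y\|\le\|\Gb(\theta)\|/\nu$ by 2). Since $\Gb$ is $\Lambda$-Lipschitz, 1) gives
\begin{equation}
\|\Gb(\theta)\|<2\nu\quad\Longrightarrow\quad\eta\|F(x)\|\le(1+\Lambda/\nu)\|\Gb(\theta)\|. \label{eq:decode}
\end{equation}

\subsection{Theorem \ref{th:hard}}

An instance of \textsc{End-of-Line} is a directed graph on $\{0,1\}^N$ without loops, with in-degrees and out-degrees at most one, in which $0^N$ has an outgoing edge and no incoming edge. A \textit{solution} is any other vertex with exactly one incident edge. A \textit{graph query} returns the predecessor and the successor of a vertex, if they exist. When queries are answered by a given circuit, finding a solution is PPAD-complete \citep{ppad}.

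\begin{lemma} \label{lem:eol}
Finding a solution with probability at least $1/2$ needs $\Omega(2^N)$ graph queries.
\end{lemma}

\begin{proof}
Take a uniformly random Hamiltonian path starting at $0^N$. Its last vertex is the only solution. Count the output as one more query. Suppose that $k$ queries have missed the last vertex. They reveal at most $2k$ edges, which join the vertices into at least $2^N-2k$ subpaths. Given the answers, the subpaths other than the first appear in uniformly random order. So the next query hits the last vertex with probability at most $1/(2^N-2k-1)$. A union bound finishes the proof.
\end{proof}

\begin{lemma} \label{lem:hard}
There are absolute constants $B$ and $\epsilon_0\in(0,1)$ such that every instance of \textsc{End-of-Line} defines a $B$-target $F$ on $\R^n$, $n=O(N)$, with the following properties. Near any given point, $F$ is determined by $O(1)$ graph queries, and $F$ and its Jacobian can be computed from them in polynomial time. From any $x$ with $\|F(x)\|\le\epsilon_0$, a solution can be computed in polynomial time.
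\end{lemma}

\begin{proof}
There are binary linear codes of length $M=O(N)$ which can be encoded, and decoded from a constant fraction of errors, in polynomial time \citep{spielman}. Let $E_u\in\{0,M^{-1/2}\}^M$ be the scaled codeword of $u$, so that $E_{0^N}=0$. Rounding a point within distance $b$ of $E_u$ produces at most $4b^2M$ errors. Hence, for a small absolute constant $b\le1/4$, distinct codewords are at least $4b$ apart, and $u$ can be recovered from any point within distance $b$ of $E_u$.

\textit{The curves.} Work in $\R^M\times\R^M\times\R\times\R$. For each edge $u\to u'$, draw four segments, of types 1 to 4, through the points
\[
(E_u,E_u,0,1),\quad(E_u,E_{u'},0,1),\quad(E_u,E_{u'},1,1),\quad(E_{u'},E_{u'},1,1),\quad(E_{u'},E_{u'},0,1).
\]
Add an \textit{initial segment} from the origin to $(0,0,0,1)$. Let $\Gamma$ be the union of all segments. It lies in the ball of radius $2$. The segments have lengths in $[4b,1]$, and consecutive ones are orthogonal.

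Segments which are not consecutive are at least $4b$ apart. Indeed, types 1 and 2 of different edges are separated by the first block. Types 2, 3 and 4 of different edges are separated by the second block. Types 1 and 3 are separated by the third block. Types 2 and 4 of one edge are separated by the first block, and so are types 1 and 4 unless they are consecutive. The initial segment is separated from types 2 to 4 by the second block, and from type 1 by the first block unless $u=0^N$.

So $\Gamma$ consists of disjoint oriented paths and cycles, and each cycle has at least $8$ segments. Its endpoints other than the origin are the points $(E_u,E_u,0,1)$ where $u$ is a solution. Parametrize each component as $\Gamma(t)$, traversing each segment in unit time using $S$. The origin has parameter $0$. Extend the parametrization periodically on cycles and by constants beyond the ends of paths. It is $C^\infty$, with derivatives of each order bounded by absolute constants. Moreover,
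\begin{equation}
\text{points of $\Gamma$ within distance $b$ lie on one component, with parameters within $1$.} \label{eq:close}
\end{equation}
On cycles the distance between parameters is taken modulo the period. To see (\ref{eq:close}), note that the points lie on one segment or on consecutive ones. In the second case, orthogonality puts both within $b$ of the common corner, hence in the nearer halves of their segments.

\textit{The field.} Let $h=b/15$. Take as \textit{nodes} the points of $\Gamma$ whose parameters are multiples of $1/N_0$. Here the integer $N_0$ is an absolute constant, large enough that every point of $\Gamma$ is within $h$ of a node. For a node $a$ with parameter $t_a$, put
\[
W_a(x)=\chi\Bigl(\frac{\|x-a\|^2}{4h^2}\Bigr),\qquad W=\sum_aW_a,\qquad t(x)=\frac{\sum_aW_a(x)\,t_a}{W(x)}\quad\text{where }W(x)>0 .
\]
Call $a$ \textit{active} at $x$ if $W_a(x)>0$, which implies $\|x-a\|<4h$. By (\ref{eq:close}), the active nodes lie on one component and their parameters lie in an interval of length $1$. On a cycle we take the average inside such an interval. So at most $N_0+1$ nodes are active, and $|t(x)-t_a|\le1$ for each of them. Also $W(x)\ge1$ whenever $x$ is within $h$ of $\Gamma$.

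Using the parametrization of the active component, define
\[
\Phi(x)=S\bigl(4W(x)-1\bigr)\;\Gamma\Bigl(t(x)+6S\bigl(2W(x)-1\bigr)-3\Bigr),
\]
with $\Phi(x)=0$ where $W(x)\le1/4$. This map is $C^\infty$ and vanishes outside the ball of radius $3$. Boundedly many nodes are active, and $W\ge1/4$ on the support of $\Phi$. So its derivatives of orders up to $3$ are bounded by an absolute constant.

Every segment within distance $b$ of $x$ has a constant first or second block, which is a codeword within distance $b$ of the same block of $x$. Decoding both blocks and following a bounded number of edges therefore finds all segments needed to evaluate $\Phi$ near $x$. Only parameters relative to a nearby corner enter the formula. This takes $O(1)$ graph queries and polynomial time.

\textit{Approximate fixed points.} Let $\|x-\Phi(x)\|\le h$. We show that $x$ is within $b$ of an endpoint of $\Gamma$ other than the origin.

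Suppose first that $\Phi(x)\in\Gamma$. Then $W(x)\ge1$, so $\Phi(x)=\Gamma(t(x)+3)$. This point is within $5h$ of an active node $a$, while $t(x)+3-t_a\in[2,4]$. Cycles have period at least $8$, so by (\ref{eq:close}) this is possible only if $t(x)+3$ lies beyond the end of a path. Then $\Phi(x)$ is that end, and $x$ is within $h$ of it.

Suppose now that $\Phi(x)\notin\Gamma$. Since $0\in\Gamma$, we have $1/4<W(x)<1/2$. Thus $\Phi(x)=\beta z$ with $z=\Gamma(t(x)-3)$ and $\beta\in(0,1)$. The point $z$ is not on the initial segment, since otherwise $\beta z\in\Gamma$. An active node $a$ is not on it either, since otherwise $t(x)\le2$ and $z=0$. So $z$ and $a$ both have last coordinate $1$. From $\|\beta z-a\|\le5h$ we get $1-\beta\le5h$, and hence $\|z-a\|\le15h=b$. By (\ref{eq:close}), $t(x)-3$ lies before the start of a path. Then $z\ne0$ is that start, and $\|x-z\|\le11h$.

In both cases, decoding the first block of $x$ gives a solution. The lemma follows with $F(x)=x-\Phi(3x)/3$ and $\epsilon_0=h/3$. Padding the curves with zero coordinates gives the same statement in every larger dimension.
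\end{proof}

\begin{proof}[Theorem \ref{th:hard} proof]
Apply Theorem~\ref{th:univ} to the target of Lemma~\ref{lem:hard}, with $N=\Omega(n)$, and put $\epsilon=\min\bigl(\nu,\eta\epsilon_0/(1+\Lambda/\nu)\bigr)$. By (\ref{eq:decode}), every $\epsilon$-fixed point in $\R^d$ yields a solution. In (\ref{eq:tasks}) only $u$ depends on the graph, so a query to the tasks can be answered with $O(1)$ graph queries. Part 1 follows from Lemma~\ref{lem:eol}.

For part 2 it remains to check that the tasks are computable in polynomial time. Apart from $\Phi$, they are explicit formulas in $S$, $\log$ and finitely many constants which do not depend on the instance. In Lemma~\ref{lem:path} we can take $\lambda,H^*,\lambda_j,\beta$ rational. The spectral decompositions, the stopping point and the rotation can then be taken algebraic. We can also take $\Lambda,t_0,\xi,\|c\|$ rational. So all constants are computable in time polynomial in the number of requested bits.

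For part 3, let $\phi_r(\theta)$ be the result of inner GD on $f_i$. Its first and second derivatives $D\phi_r,D^2\phi_r$ are bounded independently of $d$, by Theorem~\ref{th:univ}.4. We have
\[
\nabla^2(f_i\circ\phi_r)=D\phi_r^\top\,\nabla^2f_i(\phi_r)\,D\phi_r+\ip{\nabla f_i(\phi_r)}{D^2\phi_r}.
\]
The second term vanishes unless some inner iterate lies in the ball of radius $C$. In that case $\phi_r$ is at most $r$ gradient steps away from this ball, so $\nabla f_i(\phi_r)$ is bounded. Hence $\nabla^2\mathcal{M}^{(r)}$ is bounded independently of $d$, and so is $\mathcal{M}^{(r)}(0)-\inf\mathcal{M}^{(r)}$. With a suitable constant step size, each GD step decreases $\mathcal{M}^{(r)}$ by a constant multiple of $\|\nabla\mathcal{M}^{(r)}\|^2$, which gives the claim.
\end{proof}

\subsection{Theorem \ref{th:floor}}

Here the weights are $w_r=1$ for FOM and $w_0=\dots=w_{r-1}=1/r$ for Reptile, all others being zero. In both cases they are nonnegative and sum to one.

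\begin{proof}[Proof of part 1]
For $0<t\le\tau$, let $f^t(\theta)=\min_\phi\bigl(f(\phi)+\|\phi-\theta\|^2/(2t)\bigr)$, and let $f^0=f$. Since $tL_2\le1/2$, the minimizer $\phi^*$ is unique, satisfies $\phi^*=\theta-t\nabla f(\phi^*)$, and is $2$-Lipschitz in $\theta$. So $\nabla f^t(\theta)=\nabla f(\phi^*)$ is $2L_2$-Lipschitz. Also $f-\tau L_1^2/2\le f^t\le f$.

Take $t=j\tau/r$. All inner iterates and $\phi^*$ are within $\tau L_1$ of $\theta$, so
\[
\|\phi_j-\phi^*\|\le\frac\tau r\sum_{i<j}\|\nabla f(\phi_i)-\nabla f(\phi^*)\|\le2\tau^2L_1L_2 .
\]
Hence $P=\E_{p(f)}\sum_jw_jf^{j\tau/r}$ satisfies $\|\nabla P-\Gb\|\le2\epsilon_*$, and so $\ip{\nabla P}{\Gb}\ge\frac12\|\Gb\|^2-2\epsilon_*^2$. Since $\|\G\|\le L_1$,
\[
\E P(\theta_{i+1})\le\E P(\theta_i)-\tfrac\gamma2\,\E\|\Gb(\theta_i)\|^2+2\gamma\epsilon_*^2+\gamma^2L_1^2L_2 .
\]
Sum over $i<k$ and use $P(\theta_0)-\inf P\le\Delta+\tau L_1^2/2$.
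\end{proof}

\begin{proof}[Proof of part 2]
We first take $\tau=1$ and rescale at the end. All hidden constants are absolute. Let $F(x)=x-\Phi(x)$ be the target of Lemma~\ref{lem:hard}. Write $\theta=(x,z)$ and $z=(y,s)$, with $x,y\in\R^n$ and $s\in\R$. Let $e$ be the unit vector along $s$, let $R(x,z)=(x,-z)$, and let $t_j=j/r$.

\textit{The tasks.} Put
\[
X(x)=\chi(\|x\|^2)x,\qquad U(x)=\bigl(1-S(\|x\|-1)\bigr)\tfrac12\|x\|^2+S(\|x\|-1)\|x\| .
\]
On the unit ball $X(x)=\nabla U(x)=x$. Outside it $\|\nabla U\|\ge1$, because $t\ge t^2/2$ on $[1,2]$. Let
\[
b=\sum_{0\le i<j\le r}\frac{w_j}r(t_j-t_i)=\sum_jw_j\frac{j(j+1)}{2r^2}.
\]
This equals $(r+1)/(2r)$ for FOM and $(r^2-1)/(6r^2)$ for Reptile, so $1/8\le b\le1$. With an absolute constant $A$ fixed below, define
\begin{align*}
\Psi(\theta)&=A\sqrt{1+\|z\|^2}+\chi(\|z\|^2)\ip{y}{\Phi(x)+sX(x)},\\
\Psi_2(x)&=b\,U+\sum_{i<j}\frac{w_j}r\Bigl(\tfrac12\|\Phi\|^2+t_i\ip{X}{\Phi}+\tfrac12t_it_j\|X\|^2\Bigr).
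\end{align*}
Their derivatives of orders $1$ to $3$ are $O(1)$. For a small $\delta>0$, the tasks are
\[
f_1=-s+\delta\Psi+\delta^2\Psi_2,\qquad f_2=f_1\circ R .
\]

\textit{Expansion of the mean field.} On $f_1$ we have $\phi_j=\theta+t_je+O(\delta)$. Substituting this into the recursion gives $\phi_j=\theta+t_je-\frac\delta r\sum_{i<j}\nabla\Psi(\theta+t_ie)+O(\delta^2)$. By Taylor's formula,
\[
\nabla f_1(\phi_j)=-e+\delta\nabla\Psi(\theta+t_je)+\delta^2\Bigl(\nabla\Psi_2-\frac1r\sum_{i<j}\nabla^2\Psi(\theta+t_je)\nabla\Psi(\theta+t_ie)\Bigr)+O(\delta^3),
\]
uniformly in $\theta$, $j$ and $r$. Sum with weights $w_j$ and average with $\G(\theta,f_2)=R\,\G(R\theta,f_1)$. The term $-e$ cancels, and we get
\begin{equation}
\Gb=\delta\nabla P+\delta^2G_2+O(\delta^3),\qquad P(\theta)=\frac12\sum_jw_j\bigl(\Psi(\theta+t_je)+\Psi(R\theta+t_je)\bigr), \label{eq:exp}
\end{equation}
where the norm and the Lipschitz constant of $G_2$ are $O(1)$.

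\textit{The first-order term.} The function $P$ is even in $z$, its third derivative is bounded, and $P(x,0)$ does not depend on $x$. Hence $\nabla_xP=O(\|z\|^2)$.

The first summand of $\Psi$ contributes to $P$ an even convex function of $z$, whose Hessian is at least $5^{-3/2}AI$ for $\|z\|\le1$. Its gradient therefore has norm at least $5^{-3/2}A\min(1,\|z\|)$. The contribution of the second summand to $\nabla_zP$ is odd in $z$, bounded and Lipschitz. So it is $O(\min(1,\|z\|))$, with a constant independent of $A$. Fix $A$ so that $\|\nabla_zP\|\ge\min(1,\|z\|)$.

\textit{The second-order term.} Put $Y_t=\Phi+tX$. At a point $(x,0,t)$ with $t\in[0,1]$ we have $\nabla_y\Psi=Y_t(x)$, and the row of $\nabla^2\Psi$ which belongs to $x$ is $(0,DY_t^\top,0)$. Since $DX=I$ on the support of $\Phi$,
\[
DY_{t_j}^\top Y_{t_i}=\nabla\Bigl(\tfrac12\|\Phi\|^2+t_i\ip{X}{\Phi}+\tfrac12t_it_j\|X\|^2\Bigr)+(t_j-t_i)\Phi .
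\]
By the definitions of $\Psi_2$ and $b$, the $x$-component of $G_2(x,0)$ is therefore
\[
\nabla\Psi_2-\sum_{i<j}\frac{w_j}rDY_{t_j}^\top Y_{t_i}=b\,(\nabla U-\Phi).
\]

\textit{Approximate fixed points.} Let $\|\Gb(\theta)\|\le\epsilon_0\delta^2/16$, with $\delta$ below a small absolute constant. The $z$-component of (\ref{eq:exp}) gives $\|z\|=O(\delta)$. The $x$-component then gives
\[
b\,\|\nabla U(x)-\Phi(x)\|\le\epsilon_0/16+O(\delta)\le\epsilon_0/8 .
\]
So $\|\nabla U(x)-\Phi(x)\|\le\epsilon_0<1$. This forces $\|x\|<1$ and $\|F(x)\|\le\epsilon_0$, and $x$ yields a solution of \textsc{End-of-Line}.

Such points $\theta$ exist. By Brouwer's theorem $F$ has a zero $x$ in the unit ball. At $(x,0)$ the $z$-component of $\Gb$ vanishes by symmetry, and the $x$-component is $O(\delta^3)$.

\textit{Rescaling.} For small $\delta$ we have $\|\nabla f_i\|\le2$. The second and third derivatives of $f_i$ are $O(\delta)$, and so is the gap of the mean loss at $0$. Given $\tau,L_1,L_2$, take $\delta=c_1\tau L_2$ with a small absolute constant $c_1$, and replace $f_i$ by
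\[
\phi\mapsto\frac{\tau L_1^2}4\,f_i\Bigl(\frac{2\phi}{\tau L_1}\Bigr).
\]
Inner steps $\tau/r$ on the new task correspond to steps $1/r$ on $f_i$. Gradients, and hence $\Gb$, are multiplied by $L_1/2$. Hessians are multiplied by $1/\tau$ and third derivatives by $2/(\tau^2L_1)$. So the new tasks satisfy the stated bounds, and every $c_*\epsilon_*$-fixed point with $c_*=\epsilon_0c_1^2/32$ yields a solution.

The tasks are explicit formulas in $\Phi$, and $A,c_1$ can be taken rational. The query bound and PPAD-hardness now follow from Lemmas~\ref{lem:eol} and~\ref{lem:hard}, as in Theorem~\ref{th:hard}.
\end{proof}

\subsection{Corollary \ref{cor:sgd}}

\begin{proof}
Let $n=2$ and $\rho(x)=16\|x\|^2-1$. Take a target with $F(x)=\rho(x)x+x^\perp$ for $\|x\|\le1/2$, where $x^\perp$ is $x$ turned by a right angle, and apply Theorem~\ref{th:univ}. Put
\[
W(\theta)=\rho(x)^2+A\|y\|^2,\qquad A=\max\bigl(1,8\Lambda^2/(\eta\nu)\bigr),\qquad\Omega=\{W\le1/4\}.
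\]
On $\Omega$ we have $1/32\le\|x\|^2\le3/32$ and $\|y\|\le1/2$. There $\|F(x)\|\ge\|x\|$, so $\|\Gb\|$ is bounded away from zero by (\ref{eq:decode}). Parts 1) and 2) of the theorem give, on $\Omega$,
\[
\ip{\nabla W}{\Gb}\ge64\eta\rho^2\|x\|^2-64\Lambda|\rho|\|x\|\|y\|+2A\nu\|y\|^2\ge0 .
\]
Start at a point with $W=0$, and stop the iteration when it leaves $\Omega$. If $c_0\le1$, all $\gamma_k\le1$ and the stopped iterates stay in a fixed bounded set. So step $k$ increases $\E W$ by at most $C'\gamma_k^2$, for a constant $C'$. By Markov's inequality, the probability of ever leaving $\Omega$ is at most $4C'c_0\le0.01$ for small $c_0$.

The stopped sum $\sum_k\gamma_k(\G(\theta_{k-1},f)-\Gb(\theta_{k-1}))$ is a martingale bounded in $L^2$, so it converges almost surely. If the iterates stayed in $\Omega$ and converged to a point $\theta_\infty$, then $\sum_k\gamma_k\Gb(\theta_{k-1})$ would converge as well. This is impossible, because $\sum_k\gamma_k=\infty$ and $\Gb(\theta_\infty)\neq0$.
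\end{proof}

\end{document}
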